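# Exponential limits of safe approximation in robust truss topology optimization under uncertain node locations

Claude

*Autonomous unpublished manuscript*

**Abstract** Hashimoto and Kanno proposed a semidefinite programming (SDP) problem as a safe approximation of worst-case compliance minimization of a truss with uncertain node locations, and left its tightness open. We study planar trusses in which all nodes are uncertain. On a braced cantilever of unit bays whose loaded node has two members, and for every fixed uncertainty level in $(0,1/10]$, both the optimal value of this SDP and the true compliance of its optimal designs exceed the robust optimum by a factor exponential in the length. We then consider stable ground structures with $n$ integer nodes and members of bounded length. On these, the SDP is nearly exact once the uncertainty level is below $C^{-n}$, for an absolute constant $C$. Unless P = NP, no polynomial-time safe method improves this guarantee except in the value of $C$, even on structures that remain stable under perturbations of constant size. We also prove unconditionally that, on an explicit family, every safe SDP formulation of polynomial size has a tightness factor exponential in $n$.

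**Keywords** Robust optimization · Truss topology optimization · Geometric uncertainty · Safe approximation · Semidefinite programming · Inapproximability

## 1 Introduction

The joints of a truss can be placed only within a tolerance, and an optimized truss may be very sensitive to their positions. Worst-case design accounts for this by imposing infinitely many constraints, which are usually replaced by a tractable sufficient condition. This paper asks how much is lost in that replacement, and how much of the loss is unavoidable.

For loads ranging over an ellipsoid, nothing is lost: Ben-Tal and Nemirovski (1997) gave an exact SDP formulation. When no exact formulation is available, a safe approximation is commonly judged by its *tightness factor*. This is the factor by which the uncertainty set must be enlarged so that every design robust against the enlarged set is accepted (Ben-Tal et al. 2009). For a linear matrix inequality depending affinely on a parameter in a ball, the square root of the dimension of the ball is achievable (Ben-Tal et al. 2000).

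Node locations enter the stiffness matrix nonlinearly. Guest and Igusa (2008) treated them as random variables with small variance. Hashimoto and Kanno (2015) formulated the worst-case problem, (RTO), and an SDP problem, (ARTO), that is safe at every level of uncertainty. They noted that (ARTO) could be overly conservative because it treats members separately. In a two-bar example they found its design nearly optimal, and they left a theoretical analysis open.

The closest negative results concern general matrices. Robust nonsingularity is NP-hard to check (Poljak and Rohn 1993), and the real structured singular value is NP-hard to approximate within any factor (Fu 1997; Fu and Dasgupta 2000). Those reductions choose the matrix and the positions of the uncertain parameters freely. In a truss whose nodes are all uncertain, the dependence on the parameters is fixed by geometry, and no part of a construction can be kept exact. Computing with linkages is a classical idea; see Abel et al. (2025) for hardness results with exactly prescribed lengths. Distances to singular configurations have been studied computationally by Nawratil (2021) and Kapilavai and Nawratil (2023).

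We obtain the following results for planar trusses with all nodes uncertain. A *lattice* ground structure has integer nodes and members of length at most 12, and $n$ denotes its number of nodes.

- On every stable lattice ground structure, (ARTO) is nearly exact at uncertainty levels $r\le C_0^{-n}$ (Theorem 1).
- On a braced cantilever with $L$ unit bays and two members at the loaded node, let $0<r\le1/10$. The robust optimum is $O(L^4)$, whereas every optimal design of (ARTO) has compliance at least $re^{4rL}/9$ (Theorem 2).
- For stable lattice ground structures, it is NP-hard to distinguish feasibility of (RTO) at a constant level from infeasibility at level $2^{-\lfloor n/20\rfloor}$ (Theorem 3).
- On an explicit family of such structures, a safe SDP formulation at this level with tightness factor $2^{\lfloor n/20\rfloor}/n$ has size at least $2^{n^{1/42}}$ (Theorem 4). This needs no complexity assumption and uses a rank bound of Lee et al. (2015).

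Section 2 recalls the two optimization problems, and Section 3 analyzes (ARTO). Section 4 constructs the ground structures used for the general lower bounds in Section 5. Section 6 concludes. The Appendix states the results quoted from the literature.

Regarding notation, $|\cdot|$ is the Euclidean norm and $\mathbf 1$ is the all-ones vector. The letter $C$ denotes positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute. We put $\operatorname{sgn}0=1$.

## 2 Fundamentals of the robust problem

This section restates the problems of Hashimoto and Kanno (2015) in terms of energy. We take their uncertainty matrix to be the identity, and normalize the Young modulus and the volume bound to one.

### 2.1 Robust optimization problem

Consider a planar ground structure with $n$ nodes, $m$ members and a load $f\ne0$. Each node is free or pin-supported, and each member has at least one free end. The locations of all nodes, including supports, range over
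$$\mathcal X_r=\{x\in\mathbb R^{2n}:|x-\tilde x|\le r\}.$$
Throughout, nominal member lengths are at least one and $r<1/2$.

Displacements $u$ vanish at supports. For a member $i$ joining nodes $p$ and $q$, put
$$\Delta_iu=u_p-u_q,\qquad e_i=(x_p-x_q)\cdot\Delta_iu,\qquad l_i=|x_p-x_q|.$$
We write $\tilde e_i$ and $\tilde l_i$ for the values at $x=\tilde x$. For cross-sectional areas $a\ge0$, the stiffness form and the compliance are
$$W(a;x,u)=\sum_i\frac{a_ie_i^2}{l_i^3},\qquad \pi(a;x)=\sup_u\{2f\cdot u-W(a;x,u)\}.$$
By scaling $u$, we have for $w>0$
$$\pi(a;x)\le w\iff W(a;x,u)\ge1/w\ \text{ whenever } f\cdot u=1.\tag{1}$$

Problem (RTO) minimizes $w$ subject to $a\ge0$, $\sum_i\tilde l_ia_i\le1$ and $\pi(a;x)\le w$ for all $x\in\mathcal X_r$. Its optimal value is denoted $w_{\rm R}(r)$. We also use
$$\mathcal F_r=\{a\ge0:\pi(a;x)\le1\ \ (\forall x\in\mathcal X_r)\}.$$

The ground structure is *stable at $x$* if $e_1=\dots=e_m=0$ implies $u=0$. It is *stable* if this holds at $\tilde x$. It is a *lattice ground structure* if its nominal nodes are distinct points of $\mathbb Z^2$ and $\tilde l_i\le12$ for all $i$.

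### 2.2 Safe approximation

Let $r>0$ and $\kappa_i=a_i/(\tilde l_i+2r)^3$. Problem (ARTO) has additional variables $\lambda\ge0$. It replaces the robust constraint by the matrix inequality (31b) of Hashimoto and Kanno (2015), which states that
$$\sum_i\Big[\kappa_i\tilde e_i^2-2r\kappa_i\eta_i\tilde e_i+\lambda_i\big(\eta_i^2-2|\Delta_iu|^2\big)\Big]\ge2f\cdot u-w\quad(\forall u,\ \forall\eta\in\mathbb R^m).\tag{2}$$
Its optimal value is denoted $w_{\rm A}(r)$. Let $\mathcal A_r$ be the set of $a\ge0$ satisfying (2) with $w=1$ for some $\lambda\ge0$. Their safety theorem gives $\mathcal A_r\subseteq\mathcal F_r$ and $w_{\rm R}(r)\le w_{\rm A}(r)$.

Minimization over $\eta$ shows that (2) holds if and only if $\lambda_i>0$ whenever $\kappa_i>0$, and
$$\sum_i\Psi_i(u)\ge2f\cdot u-w\quad(\forall u),\qquad\Psi_i(u)=\alpha_i\tilde e_i^2-2\lambda_i|\Delta_iu|^2.\tag{3}$$
Here $\alpha_i=\kappa_i-r^2\kappa_i^2/\lambda_i$ if $\kappa_i>0$, and $\alpha_i=0$ otherwise. The choice $\lambda_i=2r^2\kappa_i$ gives
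$$\Psi_i(u)=\kappa_i\big(\tfrac12\tilde e_i^2-4r^2|\Delta_iu|^2\big).\tag{4}$$
Condition (3) is invariant under $(a,w,\lambda)\mapsto(sa,w/s,s\lambda)$ for $s>0$.

## 3 Conservativeness of (ARTO)

Section 3.1 gives a general guarantee for (ARTO). Section 3.2 shows that (ARTO) can be exponentially conservative on an ordinary structure.

### 3.1 Exponentially small uncertainty

For $a\ge0$, define the slightly reinforced design
$$a^+=a+2^{-n}\|a\|_\infty\mathbf 1.$$

**Theorem 1** *There is an absolute constant $C_0$ such that, for every stable lattice ground structure and $0<r\le C_0^{-n}$, we have $a^+\in\mathcal A_r$ for all $a\in\mathcal F_0$. Consequently,*
$$w_{\rm R}(0)\le w_{\rm R}(r)\le w_{\rm A}(r)\le(1+12m2^{-n})\,w_{\rm R}(0).$$

*Proof* The matrix of the form $\sum_i\tilde e_i^2$ is integer and positive definite, so its determinant is at least one. Its order is at most $2n$. Its eigenvalues are bounded by an absolute constant, because member lengths and node degrees are bounded. Its smallest eigenvalue is therefore at least $C^{-n}$, and
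$$\sum_i|\Delta_iu|^2\le C^n\sum_i\tilde e_i^2.$$

For the design $a^+$, take $\lambda_i=r\kappa_i$. Then $\alpha_i=(1-r)\kappa_i\ge(1-7r)a_i^+/\tilde l_i^3$ and $\kappa_i\le a_i^+\le2\|a\|_\infty$. Hence
$$\sum_i\Psi_i(u)\ge W(a;\tilde x,u)+\|a\|_\infty\big(2^{-n}12^{-3}-14r-4rC^n\big)\sum_i\tilde e_i^2.$$
The last term is nonnegative if $C_0$ is large, so (3) holds with $w=1$. The volume of $a^+$ is at most $1+12m2^{-n}$ times that of $a$, and rescaling gives the bound on $w_{\rm A}(r)$. □

### 3.2 Slender cantilevers

The first lemma applies to any ground structure in a strip.

**Lemma 1** *Suppose that all nominal nodes lie in $[0,\infty)\times[-H/2,H/2]$, all supports have abscissa zero, and $1\le\tilde l_i\le D$. Let $f$ be a unit vertical force at a free node with abscissa $L$. If $0<2\sqrt2\,r\le D/2$, then*
$$w_{\rm A}(r)\ge\frac34\exp\Big(\frac{8\sqrt2\,r(L-D)}{DH}\Big).$$

*Proof* Choosing $\eta_i=\sqrt2\,|\Delta_iu|\operatorname{sgn}\tilde e_i$ in (2) yields
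$$\sum_i\kappa_i|\tilde e_i|\big(|\tilde e_i|-2\sqrt2\,r|\Delta_iu|\big)\ge2f\cdot u-w.\tag{5}$$
Identify the plane with $\mathbb C$, and put $\theta=2\sqrt2\,r/D$ and $\beta=2\theta/H$. Give the free node at $z$ the displacement $\mathrm ie^{\beta z}$.

For a member joining free nodes $z$ and $z'$, we have $\Delta_iu=\mathrm i\beta(z-z')\mu$, where $\mu$ is the mean of $e^{\beta\zeta}$ along the segment. Since $|\arg\mu|\le\theta$,
$$|\tilde e_i|=\beta\tilde l_i^2|\operatorname{Im}\mu|\le\tilde l_i|\Delta_iu|\sin\theta\le2\sqrt2\,r|\Delta_iu|.$$
Its term in (5) is thus nonpositive. A member at a support contributes at most $a_i\tilde l_ie^{2\beta D}$. The left-hand side of (5) is therefore at most $e^{2\beta D}$, while $|f\cdot u|\ge e^{\beta L}\cos\theta$. Scaling $u$ gives $w\ge e^{2\beta(L-D)}\cos^2\theta$, and $\cos^2\theta\ge3/4$. □

For an integer $L\ge2$, define the *cantilever* as follows. Its nodes are $P_{2j}=(j,1)$ and $P_{2j+1}=(j,0)$ for $0\le j\le L$, with $P_0$ and $P_1$ supported. Bay $j$, for $1\le j\le L$, contains the two chords and two diagonals between abscissas $j-1$ and $j$, and the vertical at abscissa $j$. A unit upward force acts at $t=(L,0)$. The diagonal ending at $t$ is omitted.

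Let $\mathcal E_0$ be the set of members $P_kP_{k-1}$ and $P_kP_{k-2}$ for $k\ge2$. They form a strip of triangles.

**Lemma 2** *For the cantilever, every $x\in\mathcal X_{1/10}$ and every $u$,*
$$|u_t|^2\le CL^3\sum_{i\in\mathcal E_0}e_i^2.$$

*Proof* Up to translation, the perturbed triangles $P_{k-2}P_{k-1}P_k$ belong to a fixed compact family of nondegenerate triangles. Interpolate $u$ affinely on each of them. The symmetric part of its gradient is bounded by $C$ times the sum of $|e_i|$ over the three sides.

Adjacent interpolants agree along their common side. Hence the difference of their skew parts is bounded by $C$ times the norms of their symmetric parts. The first interpolant vanishes on $P_0P_1$. Summing along the strip, we obtain for $i\in\mathcal E_0$ in bay $j$
$$|\Delta_iu|\le C\sum_{i'\in\mathcal E_0\text{ in bays }1,\dots,j}|e_{i'}|.\tag{6}$$
Now sum (6) along the lower chord and apply the Cauchy–Schwarz inequality. □

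**Theorem 2** *For the cantilever and $0<r\le1/10$, the following hold.*

1. *$w_{\rm R}(r)\le CL^4$.*
2. *(ARTO) has an optimal solution, and $w_{\rm A}(r)\ge e^{8rL}/5$.*
3. *Every optimal design $a$ of (ARTO) satisfies $\pi(a;\tilde x)\ge re^{4rL}/9$.*

*Proof* For assertion 1, give the members of $\mathcal E_0$ equal areas of order $1/L$, and use (1) and Lemma 2.

The inequality in assertion 2 follows from Lemma 1 with $H=1$ and $D=\sqrt2$, since $\frac34e^{-0.8\sqrt2}>\frac15$.

For feasibility, add $P_2,P_3,\dots$ successively, each with its two members in $\mathcal E_0$. Give both members the form (4) with a common coefficient $\kappa$. On displacements of the new node alone, their sum has smallest eigenvalue at least $\kappa\big((3-\sqrt5)/4-8r^2\big)>0$. If $\kappa$ is small enough, the total form is therefore positive definite on all free nodes added so far. Set $a_i=\lambda_i=0$ outside $\mathcal E_0$, rescale to unit volume, and take $w$ large.

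The optimum is attained because sublevel sets are compact. Indeed, the volume bounds $a$, and (2) with $\eta=0$ then bounds $\lambda$.

For assertion 3, let $(a,w,\lambda)$ be optimal. Let members 1 and 2 join $t$ to $p=(L-1,0)$ and $q=(L,1)$, respectively. Put $\kappa=\kappa_1+\kappa_2$ and $\phi=a_1+a_2=(1+2r)^3\kappa$. We show that $\phi$ is exponentially small.

Apply (3) to displacements of $t$ alone. This gives $\alpha_1,\alpha_2\ge2(\lambda_1+\lambda_2)$ and $\alpha_2>0$. In particular $\lambda_i\ge r^2\kappa_i$ for $i=1,2$. Thus $\kappa_i\ge\alpha_i\ge2r^2\kappa$, and so
$$\lambda_i\ge2r^4\kappa>0\qquad(i=1,2).$$

Fix the displacements of all nodes other than $t$, and put $R=\sum_{i\ne1,2}\Psi_i$ and $g=u_q-u_p$. Let $y$ have the horizontal component of $u_p$ and the vertical component of $u_q$. If $u_t=y$, then $\tilde e_1=\tilde e_2=0$ and $|\Delta_1u|^2+|\Delta_2u|^2=|g|^2$. Hence (3) implies
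$$R\ge2f\cdot y-w+4r^4\kappa|g|^2.\tag{7}$$

Replace members 1 and 2 by members of the form (4) with coefficient $\kappa'=r^2\kappa/2$. For $u_t=y+h$, their contribution is at least
$$\tfrac12\kappa'|h|^2-4r^2\kappa'\big(4|h|^2+2|g|^2\big)\ge\tfrac13\kappa'|h|^2-4r^4\kappa|g|^2.$$
Add (7) and use $\frac13\kappa'|h|^2\ge2f\cdot h-3/\kappa'$. The new design satisfies (3) with the value
$$w+3/\kappa'\le w+11/(r^2\phi).$$
The two new members have volume $r^2\phi$, so the total volume is at most $1-0.99\phi$. Rescaling and optimality give
$$w\le(1-0.99\phi)\Big(w+\frac{11}{r^2\phi}\Big),\qquad\text{whence}\qquad\phi\le\frac4{r\sqrt w}.$$
Finally, a vertical displacement of $t$ alone shows that $\pi(a;\tilde x)\ge1/a_2\ge r\sqrt w/4$. Assertion 2 completes the proof. □

*Remark 1* For small $r$, the exponent in assertion 2 has the right order. Use (4) on $\mathcal E_0$, with $\kappa_i$ a small constant times $e^{-\gamma j}/L$ in bay $j$, where $0<\gamma\le1$. By (6) and Young's convolution inequality, $\sum\kappa_i|\Delta_iu|^2\le C\gamma^{-2}\sum\kappa_i\tilde e_i^2$. If $\gamma$ is a large constant times $r$, then $\sum\Psi_i\ge\frac14\sum\kappa_i\tilde e_i^2$. Lemma 2 now gives $w_{\rm A}(r)\le CL^4e^{CrL}$.

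## 4 Ground structures that encode set splitting

A uniform design avoids the exponential loss in Theorem 2. This section constructs ground structures on which no efficient safe method does well.

An instance of *set splitting* consists of $Q\ge1$ triples with entries in $\{1,\dots,N\}$. Entries of a triple may repeat. For $\sigma\in\{-1,1\}^N$, let $U(\sigma)$ be the set of triples on which $\sigma$ is constant. The instance is *splittable* if $U(\sigma)=\emptyset$ for some $\sigma$. Deciding this is NP-complete (Garey and Johnson 1979, problem SP4).

### 4.1 Construction

An *H-slider* at $(X,Y)$ is a free node joined to its own support at $(X,Y-1)$. A *V-slider* is joined instead to its own support at $(X-1,Y)$. This member is called the *guide*. Nominally, H-sliders move horizontally and V-sliders vertically. A *link* is a member joining two H-sliders with different abscissas, or two V-sliders with different ordinates.

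A *clutch* at abscissa $X$ consists of

- supports $o=(X-2,0)$ and $o'=(X+2,0)$;
- an H-slider $z=(X,0)$;
- two free nodes $v=(X-1,0)$ and $v'=(X+1,0)$, called *ports*, each joined to $o$, $o'$ and $z$.

We count the ports as V-sliders with guides $vo$ and $v'o'$. The purpose of the clutch is that, under every small perturbation, $z$ can move without strain only if the ports move in opposite directions.

The ground structure $G$ has three parts.

1. *Triples.* For triple number $c\in\{1,\dots,Q\}$, with entries $(j_1,j_2,j_3)$, place clutches at $12c-3$ and $12c+3$. Label the four ports $j_1,j_2,j_2,j_3$ from left to right. Join the H-sliders of both clutches to a free node $y_c=(12c,-3)$.
2. *Load.* Place H-sliders $t_c=(12c+1,-3)$ for $0\le c\le Q$, and link consecutive ones. For $c\ge1$, add the *output member* $y_ct_c$, which we index by $c$. The load is the force $(1,0)$ at $t_0$.
3. *Variables.* For $1\le j\le N$, row $j$ consists of consecutively linked V-sliders at $(2h,\,3j+1+(h\bmod2))$ for $0\le h\le6Q+2$. Its *root* is $(0,3j+1)$. A port $(X,0)$ with label $j$ is linked, through new V-sliders at $(X,3),(X,6),\dots,(X,3j)$, to the slider of row $j$ with abscissa $X$.

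Let $\nu$ be the number of nodes of $G$. Then $\nu=\Theta(NQ)$ and $\nu\ge16Q+4N$. Put $K=\nu^2$. The ground structure $G^*$ has two further parts, whose role is to make it stable.

4. *Levers.* Put $p_0=t_0$. For $1\le k\le K$, add an H-slider $p_k=(1-3k,-3)$, a V-slider $q_k=(2-3k,-2)$, and members $p_{k-1}q_k$ and $q_kp_k$.
5. *Drivers.* Starting from $p_K$, link new H-sliders successively at $(-2-3k,3)$ for $k=K,\dots,1$, and then at
$$(-2,3),\ (0,3),\ (-2,6),\ (0,6),\ \dots,\ (-2,3N),\ (0,3N).$$
Join $b_j=(0,3j)$ to the root of row $j$.

All listed nodes and supports are distinct, so $G$ and $G^*$ are lattice ground structures. They can be built in polynomial time. The number of nodes of $G^*$ is $n=\nu+4N+6K$, and $\nu^2=K\le n\le8K$. Put
$$r_n=2^{-\lfloor n/20\rfloor}.$$

*Remark 2* Some members cross or overlap, as (RTO) permits. Overlap only keeps the coordinates simple. A member imposes the same kinematic constraint as two nondegenerate triangles that share a side and have the ends of the member as their remaining vertices.

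### 4.2 Properties of the construction

The first lemma shows that a very small perturbation can select any sign vector.

**Lemma 3** *For every $\sigma\in\{-1,1\}^N$, there are $x\in\mathcal X_{r_n}$ and a displacement $u$ of $G^*$ such that*
$$f\cdot u=1,\qquad W(a;x,u)=\sum_{c\in U(\sigma)}a_c\quad(\forall a).\tag{8}$$
*For $G$, the same holds with $r_n$ replaced by any $r>0$.*

*Proof* Let $S>0$ be large. Give every $t_c$ the displacement $(1,0)$. Give all V-sliders connected by links to row $j$, including ports, the displacement $(0,\sigma_jS)$. The links of $G$ then have zero relative displacement, so they are unstrained for any node locations.

For each $c\notin U(\sigma)$, choose one clutch of triple $c$ whose ports $v,v'$ have opposite displacements $(0,s),(0,-s)$. Shift its nodes $o,v,v',o'$ by $(0,-2/s)$, and put $u_z=(2,0)$. The four members at $o$ and $o'$ stay horizontal and are unstrained. For $zv$ and $zv'$, the values of $e_i$ are
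$$(1,2/s)\cdot(2,-s)=0,\qquad(-1,2/s)\cdot(2,s)=0.$$
Leave all other clutches unperturbed, with $u_z=0$. Their members are also unstrained.

Choose $u_{y_c}$ so that the two members from $y_c$ to the clutches are unstrained. Its horizontal component is the mean of those of the two clutch H-sliders. This mean is $1$ if $c\notin U(\sigma)$ and $0$ otherwise. Output members have unit length, so (8) holds for $G$. The perturbation has norm at most $4\sqrt Q/S$, which can be made arbitrarily small.

For $G^*$, take $S=2^{K/2}$. Give $p_k$ the displacement $((-2)^k,0)$ and $q_k$ the displacement $(0,(-2)^k)$. The lever members have directions $(-2,1)$ and $(1,1)$ and are unstrained. Give every slider of part 5 the displacement $(M,0)$, where $M=(-2)^K$.

Shift root $j$ horizontally by $\delta_j=\sigma_jS/M$. Its guide stays horizontal, and its member to $b_j$ is unstrained because $(\delta_j,1)\cdot(-M,\sigma_jS)=0$. Since $|\delta_j|=1/S$, the total perturbation has norm at most
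$$\sqrt{16Q+N}/S\le K^{1/4}2^{-K/2}\le2^{-2K/5}\le r_n.\qquad\square$$

The second lemma is a converse that holds for perturbations of constant size.

**Lemma 4** *There are absolute constants $r_0,C_1>0$ with the following property. Let $\rho\le r_0$ and $x\in\mathcal X_\rho$, and let $u$ be a displacement of $G$ or $G^*$ with $f\cdot u=1$. Let $\varepsilon$ be the largest $|e_i|$ over the members of $G$ other than output members. Then there is $\sigma\in\{-1,1\}^N$ such that*
$$\frac{|e_c|}{l_c^{3/2}}\ge e^{-C_1\nu\rho}-C_1\nu e^{C_1\nu\rho}\varepsilon\qquad(\forall c\in U(\sigma)).\tag{9}$$

*Proof* Take $r_0$ so small that every factor written $1+O(\rho)$ below lies in $[1/2,2]$.

For a slider $p$, let $d_p$ be the unit vector perpendicular to its perturbed guide, oriented near $(1,0)$ for an H-slider and near $(0,1)$ for a V-slider. Put $s_p=d_p\cdot u_p$. The guide gives
$$u_p=s_pd_p+O(\varepsilon).$$

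For a link $pq$, both $(x_p-x_q)\cdot d_p$ and $(x_p-x_q)\cdot d_q$ are within $O(\rho)$ of the same nonzero integer. Hence $s_q=(1+O(\rho))s_p+O(\varepsilon)$. Iterating along a path of at most $\nu$ links of $G$, we obtain
$$s_q=\Gamma s_p+O(\Lambda\varepsilon),\qquad\Gamma\ge e^{-C\nu\rho},\qquad\Lambda=\nu e^{C\nu\rho}.\tag{10}$$
Let $\sigma_j$ be the sign of $s_p$ at the root of row $j$. By (10), every port $v$ with label $j$ satisfies
$$\sigma_js_v\ge-C\Lambda\varepsilon.\tag{11}$$

Now consider a clutch. Let $d$ be the unit normal, near $(0,1)$, to the line through $x_o$ and $x_{o'}$. Write $x_z=\bar z+\delta d$, where $\bar z$ lies on the segment between these points and $|\delta|\le1$. The affine function $\xi\mapsto(\xi-x_v)\cdot u_v$ has absolute value at most $\varepsilon$ at $x_o$ and $x_{o'}$, and hence at $\bar z$. Therefore
$$(x_z-x_v)\cdot u_v=\delta\,d\cdot u_v+O(\varepsilon).$$
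The same holds for $v'$, with the same $\delta$. Members $zv$ and $zv'$ then give
$$s_z=(1+O(\rho))\,\delta s_v+O(\varepsilon),\qquad-s_z=(1+O(\rho))\,\delta s_{v'}+O(\varepsilon).\tag{12}$$

Let $c\in U(\sigma)$, and let $\tau$ be the common sign of its entries. For either of its clutches, multiply both equations in (12) by $\tau\operatorname{sgn}\delta$. By (11), both right-hand sides are then at least $-C\Lambda\varepsilon$. The left-hand sides are opposite, so $|s_z|\le C\Lambda\varepsilon$. The two members from $y_c$ to the clutches are nearly perpendicular, and thus
$$|u_{y_c}|\le C\Lambda\varepsilon.$$

On the other hand, $f\cdot u=1$ gives $s_{t_0}=(1+O(\rho))+O(\varepsilon)$. By (10), after enlarging the constants, $s_{t_c}\ge e^{-C\nu\rho}-C\Lambda\varepsilon$. The output member has $l_c=1+O(\rho)$ and $e_c=(1+O(\rho))s_{t_c}+O(\Lambda\varepsilon)$. This proves (9). □

**Lemma 5** *The ground structure $G^*$ is stable. If the instance is not splittable and $r_0$ is a sufficiently small absolute constant, then $G^*$ is stable at every $x\in\mathcal X_{r_0}$.*

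*Proof* Suppose that all $e_i$ vanish. We first show that $u_{t_0}=0$.

At $x=\tilde x$, every clutch has $\delta=0$, so $u_z=0$ by the computation leading to (12). Then the nodes $y_c$, and hence all $t_c$, are at rest. If the instance is not splittable and $x\in\mathcal X_{r_0}$, Lemma 4 with $\varepsilon=0$ excludes $f\cdot u\ne0$. Together with the guide of $t_0$, this again gives $u_{t_0}=0$.

No lever member or link is perpendicular to the sliding direction at either end. All sliders of parts 4 and 5 are therefore at rest. Each root is held by its guide and its member to $b_j$, so all V-sliders of $G$ are at rest. It follows in turn that the nodes $z$, $y_c$ and $t_c$ are at rest. □

## 5 Lower bounds for arbitrary safe approximations

This section proves two lower bounds. The first concerns running time and the second concerns the size of SDP formulations.

### 5.1 Polynomial-time methods

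**Theorem 3** *There are absolute constants $r_0,C>0$ for which the following problems are NP-hard.*

1. *Given a stable lattice ground structure with $n$ nodes and a unit load, distinguish between these cases:*
   - *(A) (RTO) is infeasible at level $r_n=2^{-\lfloor n/20\rfloor}$.*
   - *(B) The structure is stable throughout $\mathcal X_{r_0}$, and $w_{\rm R}(\rho)\le Cn^2e^{C\rho\sqrt n}$ for all $\rho\le r_0$.*
2. *Given a lattice ground structure, not necessarily stable, and a unit load, distinguish infeasibility of (RTO) at every $r>0$ from feasibility at $r_0$.*

*Proof* If the instance is splittable, Lemma 3 gives a displacement with $f\cdot u=1$ and zero energy for every design. By (1), $G^*$ satisfies (A), and (RTO) on $G$ is infeasible at every positive level.

Suppose that the instance is not splittable. Let $\rho\le r_0$, $x\in\mathcal X_\rho$ and $f\cdot u=1$. Put $\varepsilon_0=e^{-2C_1\nu\rho}/(2C_1\nu)$. If $\varepsilon\ge\varepsilon_0$ in Lemma 4, some member has $e_i^2/l_i^3\ge\varepsilon_0^2/13^3$. Otherwise, since $U(\sigma)\ne\emptyset$, some output member has $e_c^2/l_c^3\ge e^{-2C_1\nu\rho}/4$.

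The uniform design $a_i=1/(12m)$ therefore shows, for both $G$ and $G^*$, that
$$w_{\rm R}(\rho)\le Cm\nu^2e^{4C_1\nu\rho}.$$
For $G^*$ we have $m=O(n)$ and $\nu\le\sqrt n$. Lemma 5 supplies the stability assertions. □

Call an algorithm *safe* if it either returns a feasible solution of (RTO) or reports failure. In case (A), it must fail at level $r_n$. Unless P = NP, a polynomial-time safe algorithm must therefore also fail at level $r_n$ on infinitely many structures of type (B). Yet these structures tolerate the constant level $r_0$, and their optimal compliance at level $n^{-1/2}$ is $O(n^2)$. Since (ARTO) is feasible and nearly exact at level $C_0^{-n}$, only the base of the exponential in Theorem 1 can be improved.

*Remark 3* In case (A) an unstable configuration lies within distance $r_n$ of $\tilde x$, while in case (B) none lies within distance $r_0$. It is thus NP-hard to enclose the distance from a stable lattice truss to the nearest unstable configuration in an interval whose endpoints have ratio at most $2^{n/21}$.

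### 5.2 SDP formulations

A set has an *SDP formulation of size $s$* if it is the projection of the solution set of a linear matrix inequality of order $s$. Auxiliary variables and arbitrary real coefficients are allowed.

**Theorem 4** *There is an explicit infinite family of stable lattice ground structures with the following property. If a set $\mathcal S$ satisfies*
$$\{a^+:a\in\mathcal F_{1/n}\}\subseteq\mathcal S\subseteq\mathcal F_{r_n},\tag{13}$$
*then every SDP formulation of $\mathcal S$ has size at least $2^{n^{1/42}}$. In particular, this holds whenever $\mathcal F_{1/n}\subseteq\mathcal S\subseteq\mathcal F_{r_n}$.*

*Proof* For large $N$, take $G^*$ for the triples $(j,j',j')$ with $1\le j<j'\le N$. Then $\nu=\Theta(N^3)$ and $n=\Theta(N^6)$. Output members correspond to pairs, and $U(\sigma)$ is the set of pairs with equal signs. By (1) and Lemma 3,
$$\sum_{c\in U(\sigma)}a_c\ge1\qquad(\forall a\in\mathcal S,\ \forall\sigma).\tag{14}$$

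We next exhibit points of $\mathcal S$. Let $k$ be the largest odd integer not exceeding $N^{1/7}$, and put $\mu=(k-1)^2/4-1/8$. For each $k$-element set $T\subseteq\{1,\dots,N\}$, define a design $a^T$ as follows. Output members of pairs within $T$ have area $1/\mu$, other output members have area zero, and all remaining members have area $\nu^6$.

If $\sigma$ has $h$ positive entries in $T$, the number of pairs within $T$ with equal signs is
$$\binom h2+\binom{k-h}2=\Big(h-\frac k2\Big)^2+\mu-\frac18\ge\mu+\frac18.\tag{15}$$

We claim that $a^T\in\mathcal F_{1/n}$. Let $x\in\mathcal X_{1/n}$ and $f\cdot u=1$, and apply Lemma 4. If $\varepsilon\ge\nu^{-2}$, then $W(a^T;x,u)\ge\nu^2/13^3\ge1$. Otherwise, because $\nu/n\le1/\nu$, the right-hand side of (9) is $1-O(1/\nu)$. By (15) and $\mu=o(\nu)$,
$$W(a^T;x,u)\ge\big(1-O(1/\nu)\big)\Big(1+\frac1{8\mu}\Big)\ge1.$$
This proves the claim, and hence $(a^T)^+\in\mathcal S$.

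Define the affine functions
$$\ell_\sigma(a)=\mu\Big(\sum_{c\in U(\sigma)}a_c-1\Big)+\frac1{16}-\mu2^{-n}\nu^6|U(\sigma)|.$$
For large $N$, the subtracted term is less than $1/16$. By (14), each $\ell_\sigma$ is then nonnegative on $\mathcal S$. By (15),
$$\ell_\sigma\big((a^T)^+\big)=\Big(h-\frac k2\Big)^2-\frac1{16}.$$
The matrix of these values is $k^2M_N^g$ in the notation of the Appendix, where
$$g(\xi)=\frac1{k^2}\Big[\Big(\sum_{j=1}^k\xi_j-\frac k2\Big)^2-\frac1{16}\Big]\in\Big[\frac3{16k^2},1\Big].$$

The pseudo-density of Lemma 8 satisfies $\mathbb E[\mathcal Dg]=-1/(16k^2)$. Lemma 7 with $d=k$ and $\epsilon=1/(32k^2)$ gives
$$\operatorname{rk}_{\rm psd}M_N^g\ge\Big(\frac N{Ck^{13/2}\log N}\Big)^{k/4}k^{-C}=2^{\Omega(N^{1/7}\log N)}.$$
Lemma 6 and $n=\Theta(N^6)$ yield the size bound. The last assertion follows because $a\in\mathcal F_{1/n}$ implies $a^+\in\mathcal F_{1/n}$. □

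*Remark 4* If $r_n$ in (13) is replaced by $r=C_0^{-n}$, Theorem 1 shows that $\mathcal S=\mathcal A_r$ satisfies both inclusions, with size $O(n)$. A change in the base of the exponential thus separates linear from superpolynomial size. We have not optimized the exponent $1/42$. The recent rank bounds of Kothari and Lin (2026) and Pelleriti and Pokutta (2026) may improve it.

## 6 Conclusions

We have examined the tightness of the SDP approximation of Hashimoto and Kanno for planar trusses with all nodes uncertain.

Theorem 2 shows that treating members separately can spoil the design as well as the bound. In the relaxed energy, the rotation of a member can cancel the contribution of its strain, and along a slender cantilever this effect compounds exponentially.

Theorems 1, 3 and 4 determine the worst-case scale on stable lattice ground structures. The SDP is nearly exact at a level $2^{-\Theta(n)}$. No polynomial-size SDP formulation achieves the corresponding guarantee at a level $2^{-o(n)}$, and neither does any polynomial-time safe algorithm unless P = NP.

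The general lower bounds use sparse ground structures with many supports. They do not exclude good approximations for triangulated or complete ground structures. Theorem 2 shows that already in the triangulated case such an approximation must differ from (ARTO).

## Appendix Technical lemmas

The following known results are used only in Theorem 4.

The *psd rank* $\operatorname{rk}_{\rm psd}M$ of a nonnegative matrix $M$ is the least order of positive semidefinite matrices $A_i,B_j$ with $M_{ij}=\operatorname{tr}(A_iB_j)$.

**Lemma 6** (Gouveia et al. 2013; Braun et al. 2019) *Let $\mathcal S$ have an SDP formulation of size $s$. For finitely many points $a^j\in\mathcal S$ and affine functions $\ell_i$ nonnegative on $\mathcal S$, the matrix $(\ell_i(a^j))$ has psd rank at most $s+1$.*

Let $\mathbb E$ denote the uniform average on $\{0,1\}^k$. A *degree-$d$ pseudo-density* is a function $\mathcal D:\{0,1\}^k\to\mathbb R$ with $\mathbb E\mathcal D=1$ and $\mathbb E[\mathcal Dp^2]\ge0$ for all polynomials $p$ of degree at most $d/2$. For $g:\{0,1\}^k\to[0,1]$, the matrix $M_N^g$ has entries $g(\xi_T)$, indexed by $k$-element sets $T\subseteq\{1,\dots,N\}$ and by $\xi\in\{0,1\}^N$.

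**Lemma 7** (Lee et al. 2015, Theorem 3.8) *There is an absolute constant $c>0$ with the following property. If a degree-$d$ pseudo-density satisfies $\mathbb E[\mathcal Dg]<-\epsilon$ with $0<\epsilon\le1$, then for $N\ge2k$,*
$$\operatorname{rk}_{\rm psd}M_N^g\ge\Big(\frac{c\,\epsilon N}{dk^2\|\mathcal D\|_\infty\log N}\Big)^{d/4}\Big(\frac\epsilon{\|\mathcal D\|_\infty}\Big)^{3/2}\sqrt{\mathbb Eg}.$$

**Lemma 8** (Grigoriev 2001; Lee et al. 2015, Section 5.1) *For odd $k\ge3$, there is a degree-$k$ pseudo-density with $\|\mathcal D\|_\infty\le k^{3/2}$ and $\mathbb E\big[\mathcal D(\xi)(\sum_j\xi_j-k/2)^2\big]=0$.*
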